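\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\dbD}{\mathbb{D}}\newcommand{\dbE}{\mathbb{E}}\newcommand{\dbF}{\mathbb{F}}
\newcommand{\dbG}{\mathbb{G}}\newcommand{\dbP}{\mathbb{P}}\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbV}{\mathbb{V}}\newcommand{\dbX}{\mathbb{X}}\newcommand{\dbY}{\mathbb{Y}}
\newcommand{\dbZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cK}{\mathcal{K}}\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\cS}{\mathcal{S}}
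\newcommand{\e}{\varepsilon}\newcommand{\one}{\mathbf{1}}\newcommand{\Id}{\mathbf{I}_m}
\newcommand{\br}{\mathbf{r}}\newcommand{\bn}{\mathbf{n}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{\bf Set-valued Backward SDEs with a Martingale Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We formulate a backward SDE whose unknown is a random compact convex set, which has a martingale term, and whose generator depends on that term. We prove existence and uniqueness under the usual assumptions of the vector-valued theory: a Brownian filtration, a Lipschitz generator, and square integrable data. The equation is written for the squared distance to the set. It contains an increasing process, which is inactive wherever the set is touched by an enclosing ball. The solution is the set value of a multivariate control problem with random coefficients, and it need not be smooth or have interior points. This gives a stochastic counterpart of the set-valued HJB equation of \.{I}\c{s}eri and Zhang when the forward state is uncontrolled. For generators which do not depend on the set as a whole, we also prove a comparison principle and a Doob--Meyer decomposition of continuous set-valued supermartingales.
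\end{abstract}

\noindent{\bf MSC2020.} 60H10, 60H15, 49J53, 49L12, 60D05

\medskip
\noindent{\bf Keywords.} Set-valued BSDEs, set-valued semimartingales, multivariate control problems, backward stochastic PDEs, comparison principle, Doob--Meyer decomposition

\section{Introduction}

The objects of this paper are adapted set-valued processes
\[
\dbY:[0,T]\times\Omega\to\cK,
\]
where $\cK$ is the space of nonempty compact convex subsets of $\dbR^m$. The basic example is the set value of a multivariate control problem. There $\dbY_t$ is the closure of the values $Y_t$ of
\begin{equation}\label{intro-BSDE}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s,\alpha_s)ds-\int_t^TZ_sdB_s,
\end{equation}
as the control $\alpha$ varies and $\xi$ runs over the selectors of a terminal set $\dbG$. Sets of this kind restore dynamic programming in time inconsistent optimization \cite{KMZ}, in games with several equilibria \cite{FRZ,QZ}, and in multivariate risk measurement \cite{AF}.

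In Markovian models, \.{I}\c{s}eri--Zhang \cite{IZ} characterized the set value by a set-valued HJB equation, provided that it is smooth and strictly convex, with nonempty interior. In the scalar theory it is the BSDE that dispenses with both smoothness and the Markov property. For sets, Ararat--Ma--Wu \cite{AMW} solved a BSDE whose generator is free of $Z$. As observed in \cite[Section 8.3]{IZ}, that equation no longer describes the set value once $f$ depends on $y$. The same section regards an equation with a term $\dbZ_tdB_t$, and with a generator depending on $\dbZ$, as a distant goal. We are thus led to ask:
\[
\mbox{\it Is there a wellposed set-valued BSDE, with a martingale term, solved by the set value?}
\]
We show that there is, for Lipschitz generators and square integrable data on a Brownian filtration. The paper has three main results.
\begin{itemize}
\item The set-valued BSDE \eqref{intro-eq} below has a unique solution $(\dbY,\dbZ,K)$, and $\dbY$ is the set value. The generator is merely measurable in $(t,\omega)$, and it may also depend on the whole set $\dbY_t$ (Theorem \ref{thm-main}).
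\item When the generator does not depend on the whole set, subsolutions and supersolutions obey a comparison principle for inclusion (Theorem \ref{thm-comp}).
\item For the same generators, a continuous $\cK$-valued process with $|\dbY|^2$ of class (D) is backward invariant under \eqref{intro-BSDE} if and only if it is a supersolution. In particular, invariance alone produces the martingale term (Theorem \ref{thm-DM}).
\end{itemize}

To describe the equation, let $\pi_t(y)$ be the projection of $y\in\dbR^m$ on $\dbY_t$. Set $p_t(y):=y-\pi_t(y)$, $u_t:=\frac12|p_t|^2$ and $N_t:=\nabla\pi_t$. The equation reads: for a.e. $y$,
\begin{equation}\label{intro-eq}
\begin{gathered}
du_t(y)=H_t(y)dt+dK_t(y)-p_t(y)^\top\dbZ_t(y)dB_t,\qquad \dbY_T=\dbG,\\
H:=\sup_{a,\gamma}\Big[p\cdot f(t,\pi,\dbZ+N\gamma,a)+\tfrac12|\dbZ+N\gamma|^2-\tfrac12\gamma\cdot N\gamma\Big].
\end{gathered}
\end{equation}
The field $\dbZ_t(y)\in\dbR^{m\times d}$ is the volatility of the projection $\pi_t(y)$. The matrix $\gamma$ generates motion along the boundary, as the tangential field $\zeta$ does in \cite{IZ}. The process $K(y)$ is nondecreasing, and it does not grow while some ball containing $\dbY_t$ touches it at $\pi_t(y)$ with outer normal direction $p_t(y)$. It is the force needed to keep flat faces from caving in, and without it there is in general no solution. For a singleton $\dbY=\{Y\}$ and no control, \eqref{intro-eq} is It\^o's formula for $\frac12|y-Y_t|^2$, with $\dbZ=Z$ and $K=0$.

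As a backward stochastic PDE, \eqref{intro-eq} is fully nonlinear and degenerate, and its Hamiltonian may be infinite. Its advantage is that $0\le\nabla^2u\le\Id$ for every convex set. Moreover, the drift of $u$ controls the quadratic variation of $\pi$, which yields $\dbZ$ as a locally square integrable function. For uniqueness we tilt the difference of two squared distances by linear functions. The resulting maximum points have a bounded density, so an equation holding almost everywhere can be used at them, and they lie where $K$ is inactive. For existence we expand $u$ from below at random increments, and control the remainder by a maximal function of $\int\dbZ\,dB$.

Two limits of the result should be stated. First, our martingale term is not an Aumann--It\^o integral, and $f$ sees $\dbZ$ through its pointwise values. Thus \eqref{intro-eq} is a different formulation from the one proposed in \cite[(1.5)]{AMW}, although the solution constructed in \cite{AMW} is a special case of ours. Second, we cover drift control in weak formulation, but not the control of a forward volatility, which \cite{IZ} allows.

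\smallskip
{\bf Some related literature.} The vector-valued theory is due to Pardoux--Peng \cite{PP}; we use its standard estimates freely, see \cite{Zhang}. Besides \cite{AMW}, set-valued BSDEs based on Minkowski sums and set-valued stochastic integrals are studied in \cite{EHR,ZGH}. The latter work admits $Z$ in the generator, under hypotheses which ensure that certain Hukuhara differences exist. One difficulty of that approach is that set-valued stochastic integrals are in general only submartingales \cite{AM}.

The squared distance function is a familiar tool for geometric flows \cite{AS} and stochastic targets \cite{ST}. Buckdahn--Quincampoix--R\u{a}\c{s}canu \cite{BQR} used it to characterize the fixed closed sets which are invariant for a BSDE. Theorem \ref{thm-DM} is an analogue of their criterion for random moving convex sets, and also of Peng's nonlinear Doob--Meyer theorem \cite{Peng99}. The condition on $K$ is modelled on reflected BSDEs \cite{EKPPQ}. The tilting argument adapts the maximum principles of Bony \cite{Bony} and Jensen \cite{Jensen}, and pointwise estimates by maximal functions are classical, see \cite{Hajlasz}. For stochastic HJB equations of scalar control problems we refer to \cite{Peng92,Qiu}.

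Section \ref{sect-semi} introduces set-valued semimartingales, and Section \ref{sect-BSDE} states the equation and the main theorem. The comparison principle is proved in Section \ref{sect-comp}, the Doob--Meyer decomposition in Section \ref{sect-DM}, and existence in Section \ref{sect-exist}. Section \ref{sect-further} relates the equation to \cite{IZ}, \cite{AMW} and \cite{QZ}. The Appendix contains the proof of the dynamic programming principle.

\medskip
\noindent{\bf Notation.}
\begin{itemize}
\item $B$: a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)$, and $\dbE_\sigma:=\dbE[\,\cdot\,|\cF_\sigma]$;
\item $d_H$: the Hausdorff distance on $\cK$, and $|\dbD|:=\max_{y\in\dbD}|y|$;
\item $\gamma\cdot\gamma':=\mathrm{tr}(\gamma^\top\gamma')$ and $|\gamma|^2:=\gamma\cdot\gamma$ for matrices; $\nabla$: the gradient in $y$;
\item $\cO_r(y)$: the ball of center $y$ and radius $r$ in $\dbR^m$; $\cO$: a generic ball;
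\item $\avg{\varphi}{\cO}$: the average of $\varphi$ over $\cO$.
\end{itemize}

\section{Set-valued semimartingales}\label{sect-semi}

Random fields are progressively measurable jointly with $y$, and stochastic integrals depending on $y$ are taken in jointly measurable versions \cite{SY}. The term ``a.e.'' refers to $dt\times d\dbP\times dy$ or to the relevant factors of this measure.

\subsection{Some facts on convex sets}
For $\dbD\in\cK$, let $\pi_\dbD$ be the projection on $\dbD$, and set $p_\dbD(y):=y-\pi_\dbD(y)$ and $u_\dbD:=\frac12|p_\dbD|^2$. We often drop the subscript. The function $u$ is convex, $\nabla u=p$, and $\pi$ and $p$ are $1$-Lipschitz. Where $\pi$ is differentiable, $N:=\nabla\pi=\Id-\nabla^2u$ is symmetric and $0\le N\le\Id$. Elsewhere we set $N:=0$. Also,
\begin{equation}\label{proj}
\tfrac12|y-y'|^2\ge u(y)+\tfrac12|y'-\pi(y)|^2,\qquad y'\in\dbD.
\end{equation}
For $0<c<\frac12$ define
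\begin{equation}\label{curved}
\cC_c(\dbD):=\big\{y:\ u(y+w)\ge u(y)+p(y)\cdot w+c|w|^2\ \ \forall w\in\dbR^m\big\},\qquad \cC(\dbD):=\bigcup_c\cC_c(\dbD).
\end{equation}
The set $\{(\dbD,y):y\in\cC_c(\dbD)\}$ is closed in $\cK\times\dbR^m$. By writing $u$ as a minimum over $y'\in\dbD$ and minimizing in $w$, we see that $y\in\cC_c(\dbD)$ if and only if
\[
p(y)\cdot(y'-\pi(y))+\tfrac{c}{1-2c}|y'-\pi(y)|^2\le0\qquad\mbox{for all }y'\in\dbD.
\]
Thus a point $y\notin\dbD$ belongs to $\cC(\dbD)$ exactly when some closed ball containing $\dbD$ has $\pi(y)$ on its boundary, with outer normal direction $p(y)$.

\subsection{The martingale term}
Given a $\cK$-valued process $\dbY$, we write $u_t,\pi_t,p_t,N_t$ for the objects attached to $\dbY_t$.

\begin{defn}\label{defn-semi}
A continuous adapted $\cK$-valued process $\dbY$ is a \emph{set-valued semimartingale} if, for a.e. $y$,
\begin{equation}\label{decomp}
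u_t(y)=u_0(y)+A_t(y)+I_t(y),\qquad I_t(y):=\int_0^t\psi_s(y)dB_s,\qquad 0\le t\le T,\ \mbox{a.s.}
\end{equation}
Here $A(y)$ is continuous with finite total variation $|A|_t(y)$, and $\psi_t\in H^1_{loc}(\dbR^m;\dbR^{1\times d})$ for a.e. $(t,\omega)$. We set $\dbZ:=-\nabla\psi$, that is, $\dbZ^{ij}=-\partial_{y_i}\psi^j$, and we require that for every ball $\cO$
\[
J_t(\cO):=\int_\cO\Big(|A|_t(y)+\int_0^t\big(|\psi_s(y)|^2+|\dbZ_s(y)|^2\big)ds\Big)dy<\infty,\qquad 0\le t\le T,\ \mbox{a.s.}
\]
We call $\dbY$ \emph{bounded} if $|\dbY|$ is bounded and $\dbE[J_T(\cO)]<\infty$ for every ball $\cO$.
\end{defn}

The fields $A$, $\psi$ and $\dbZ$ are determined by $\dbY$, up to null sets. We write the Lebesgue decomposition of $A(y)$ in time as
\[
dA_t(y)=b_t(y)dt+dS_t(y).
\]
Every set-valued semimartingale becomes bounded after stopping. Indeed, choose $c_j>0$ with $\sum_jc_jJ_T(\cO_j(0))<\infty$ a.s., and stop when $|\dbY_t|+\sum_jc_jJ_t(\cO_j(0))$ reaches $n$. These stopping times equal $T$ for large $n$, a.s. In the bounded case $I$ is a continuous square integrable martingale in $H^1(\cO)$, with $\nabla I=-\int\dbZ\,dB$.

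We shall use dyadic partitions $t_i=i\delta$, $\delta=2^{-n}T$. For $t\in(t_i,t_{i+1}]$, write $\Delta X:=X_{t_{i+1}}-X_{t_i}$ and $\int_\Delta:=\int_{t_i}^{t_{i+1}}$, regarded as functions of $(t,\omega,y)$. The norms $\|\cdot\|_q$ and convergence in measure refer to $[0,T]\times\Omega\times\cO$. The It\^o isometry and the inequalities of H\"older, Burkholder--Davis--Gundy and Doob give
\begin{equation}\label{BDG}
\Big\|\delta^{-\frac12}\int_\Delta\eta\,dB\Big\|_2=\|\eta\|_2,\qquad \|\eta\|_{3/2}\le C\Big\|\delta^{-\frac12}\int_\Delta\eta\,dB\Big\|_{3/2}.
\end{equation}
The next result identifies $\dbZ$ as the volatility of the projection.

\begin{prop}\label{prop-Z}
Let $\dbY$ be a set-valued semimartingale. Then $\psi=-p^\top\dbZ$ a.e., and
\begin{equation}\label{volpi}
\delta^{-\frac12}\Big(\Delta\pi-\int_\Delta\dbZ\,dB\Big)\to0\quad\mbox{in measure, as }\delta\to0.
\end{equation}
\end{prop}
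\begin{proof}
We may assume that $\dbY$ is bounded. Fix $\theta\in(0,1)$, and let $\chi$ be a standard mollifier in $y$ of radius $\theta\sqrt\delta$. Then $|\Delta\pi-\Delta\pi*\chi|\le2\theta\sqrt\delta$. Since $\Delta\pi=-\nabla(\Delta u)$,
\[
\Delta\pi*\chi-\int_\Delta\dbZ\,dB=\int_\Delta(\dbZ*\chi-\dbZ)dB-\Delta A*\nabla\chi .
\]
The first term on the right is $o(\sqrt\delta)$ in $L^2$, by \eqref{BDG}. For the second, fix $\omega$. The measure $\nu:=dA_t(y)dy$ has absolutely continuous part $b\,dt\,dy$. Since $\int\nabla\chi=0$,
\[
|\Delta A*\nabla\chi|(y)\le C_\theta\,\delta^{-\frac{m+1}2}\,\big|\nu-b_t(y)\mathrm{Leb}\big|\big([t-\delta,t+\delta]\times\cO_{\sqrt\delta}(y)\big).
\]
This is $o(\sqrt\delta)$ for a.e. $(t,y)$, by Lebesgue's differentiation theorem for measures along parabolic cylinders. As $\theta$ is arbitrary, \eqref{volpi} follows.

Next, $\Delta u=-p_{t_i}\cdot\Delta\pi+\frac12|\Delta\pi|^2$ and $\|\Delta A\|_1\le C\delta$. Hence \eqref{decomp} and \eqref{volpi} show that $\delta^{-1/2}\int_\Delta(\psi+p_{t_i}^\top\dbZ)dB\to0$ in measure. This sequence is bounded in $L^2$, so it tends to $0$ in $L^{3/2}$. By \eqref{BDG} and the continuity of $p$, we get $\psi+p^\top\dbZ=0$.
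\end{proof}

\subsection{An It\^o formula}
We need the dynamics of the distance from a moving point. This is a formula of It\^o--Wentzell type, compare \cite{Krylov}. For $\gamma\in\dbR^{m\times d}$ set
\[
Q^\gamma_t(y):=\tfrac12\gamma\cdot(\Id-N_t(y))\gamma-\gamma\cdot\dbZ_t(y).
\]

\begin{prop}\label{prop-Ito}
Let $\dbY$ be a bounded set-valued semimartingale. Fix $t$, and let $X_s:=\int_t^s\gamma_rdB_r$, where $\gamma$ and $X$ are bounded. For $\chi\in C_c^\infty(\dbR^m)$,
\begin{equation}\label{Ito1}
d\int\chi(y)u_s(y+X_s)dy=\int\chi(y-X_s)\Big[dA_s+Q^{\gamma_s}_sds+(\psi_s+p_s^\top\gamma_s)dB_s\Big](y)\,dy .
\end{equation}
For $s\ge t$ and every bounded $\cF_t\otimes\cB(\dbR^m)$-measurable $\chi$ which vanishes outside a fixed ball,
\begin{equation}\label{Ito2}
\dbE\int\chi(y)\big[u_s(y+X_s)-u_t(y)\big]dy=\dbE\int\!\!\int_t^s\chi(y-X_r)\big[dA_r(y)+Q^{\gamma_r}_r(y)dr\big]dy .
\end{equation}
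\end{prop}
\begin{proof}
Apply the product rule to $u_s(y)\chi(y-X_s)$ and integrate in $y$, using the stochastic Fubini theorem. Besides $\chi\,du$, the terms are
\[
-u\,(\nabla\chi)^\top\gamma\,dB+\tfrac12u\,\gamma\cdot(\nabla^2\chi)\gamma\,ds-\big((\nabla\chi)^\top\gamma\big)\cdot\psi\,ds .
\]
Integration by parts in $y$ gives \eqref{Ito1}. This implies \eqref{Ito2} when $\chi$ is the product of a test function and the indicator of an event in $\cF_t$. Both sides of \eqref{Ito2} integrate $\chi$ against finite measures, so the monotone class theorem completes the proof.
\end{proof}

\section{Set-valued BSDEs}\label{sect-BSDE}

The following conditions are in force from now on.

\begin{assum}\label{assum}
(i) $\cA$ is a separable metric space. The generator $f(t,\omega,\dbD,y,z,a)\in\dbR^m$ is defined on $[0,T]\times\Omega\times\cK\times\dbR^m\times\dbR^{m\times d}\times\cA$. It is progressively measurable and continuous in $a$, and
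\[
|f(t,\dbD,y,z,a)-f(t,\dbD',y',z',a)|\le L\big(d_H(\dbD,\dbD')+|y-y'|+|z-z'|\big).
\]
(ii) $\dbG$ is an $\cF_T$-measurable $\cK$-valued random variable, and $\dbE[|\dbG|^2+\Lambda_T]<\infty$, where
\[
\lambda_t:=1+\sup_{a\in\cA}|f(t,\{0\},0,0,a)|^2,\qquad\Lambda_t:=\int_0^t\lambda_sds .
\]
\end{assum}

A \emph{control} is a progressively measurable $\cA$-valued process. For a set-valued semimartingale $\dbY$ we define, at each $(t,\omega,y)$,
\begin{equation}\label{H}
\begin{gathered}
h(a,\gamma):=p\cdot f(t,\dbY_t,\pi,\dbZ+N\gamma,a)+\tfrac12|\dbZ+N\gamma|^2-\tfrac12\gamma\cdot N\gamma,\\
H:=\sup_{a\in\cA,\ \gamma\in\dbR^{m\times d}}h(a,\gamma)\in(-\infty,\infty].
\end{gathered}
\end{equation}
Expanding the squares gives the following identity, where $z':=\dbZ+N\gamma'$:
\begin{equation}\label{identity}
h(a,\gamma')+Q^\gamma=p\cdot f(t,\dbY_t,\pi,z',a)+\tfrac12|z'-\gamma|^2-\tfrac12(\gamma-\gamma')\cdot N(\gamma-\gamma').
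\end{equation}

\begin{defn}\label{defn-sol}
Let $\dbY$ be a set-valued semimartingale such that $|\dbY|^2$ is of class (D).

(i) $\dbY$ is a \emph{supersolution} if $b\ge H$ a.e., and $S(y)$ is nondecreasing for a.e. $(\omega,y)$.

(ii) $\dbY$ is a \emph{subsolution} if $b\le H$ a.e. on $\{y\in\cC(\dbY_t)\}$, and $\one_{\{y\in\cC(\dbY_t)\}}dS_t(y)\le0$ for a.e. $(\omega,y)$.

(iii) $(\dbY,\dbZ,K)$ is a \emph{solution} of the set-valued BSDE with data $(f,\dbG)$ if $\dbZ$ is the field attached to $\dbY$ by Definition \ref{defn-semi} and, for a.e. $(\omega,y)$, the process $K(y)$ is continuous and nondecreasing, $K_0(y)=0$, and
\begin{equation}\label{BSDE}
\begin{gathered}
u_t(y)=u_\dbG(y)-\int_t^TH_s(y)ds-\big(K_T(y)-K_t(y)\big)+\int_t^Tp_s(y)^\top\dbZ_s(y)dB_s,\quad 0\le t\le T,\\
\int_0^T\one_{\{y\in\cC(\dbY_t)\}}dK_t(y)=0 .
\end{gathered}
\end{equation}
\end{defn}

By Proposition \ref{prop-Z}, a solution is the same as a subsolution and supersolution with $\dbY_T=\dbG$. In that case $dK=(b-H)dt+dS$. Our main result is the following.

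\begin{thm}\label{thm-main}
Under Assumption \ref{assum}, the set-valued BSDE \eqref{BSDE} has a solution $(\dbY,\dbZ,K)$, unique up to null sets. For every stopping time $\sigma$, the $\cF_\sigma$-measurable selectors of $\dbY_\sigma$ form the $L^2$-closure of the random variables $Y_\sigma$, where
\[
Y_t=\xi+\int_t^Tf(s,\dbY_s,Y_s,Z_s,\alpha_s)ds-\int_t^TZ_sdB_s,
\]
$\alpha$ is a control, and $\xi$ is an $\cF_T$-measurable selector of $\dbG$.
\end{thm}

The proof is completed at the end of Section \ref{sect-exist}. The next example shows that $K$ cannot be omitted.

\begin{eg}
Let $m=2$, $f=(0,|y_1|)^\top$ and $\dbG=[-1,1]\times\{0\}$. Then $Y^1$ is a martingale with values in $[-1,1]$, so $(T-t)|Y^1_t|\le Y^2_t\le T-t$. Constant $\xi$ give the three vertices of this region. Hence $\dbY_t$ is the triangle with vertices $0$ and $(\pm1,T-t)$, and $\dbZ=0$. For $|y_1|<1$ and $y_2>T$ we have $u_t(y)=\frac12(y_2-T+t)^2$, $N=\mathrm{diag}(1,0)$ and $H=(y_2-T+t)|y_1|$. Therefore
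\[
dK_t(y)=(y_2-T+t)(1-|y_1|)\,dt>0 .
\]
The upper edge is carried by its endpoints, faster than $f$ moves its other points.
\end{eg}

\begin{rem}\label{rem-stop}
If $\dbY$ is a subsolution or a supersolution for $f$, then so is $\dbY_{\cdot\wedge\tau}$ for $f\one_{[0,\tau]}$, for any stopping time $\tau$. Indeed, after $\tau$ we have $\dbZ=0$, and then $H=0$ because $N^2\le N$. Conversely, by the uniqueness of \eqref{decomp}, the conditions on the decomposition may be checked along increasing stopping times which a.s. equal $T$ eventually.
\end{rem}

\emph{Until the proof of Theorem \ref{thm-main} we assume that $f$ does not depend on $\dbD$, and we omit this variable.}

\section{The comparison principle}\label{sect-comp}

\begin{thm}\label{thm-comp}
Let Assumption \ref{assum} hold with $f$ independent of $\dbD$. Let $\dbY^1$ be a subsolution and $\dbY^2$ a supersolution, and set $e_t:=\max_{y\in\dbY^1_t}\mathrm{dist}(y,\dbY^2_t)$. Then, with $C_L:=6L+2L^2$,
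\[
\dbE[e_t^2]\le\exp\big(C_L(T-t)\big)\,\dbE[e_T^2].
\]
In particular, if $\dbY^1_T\subset\dbY^2_T$ a.s., then $\dbY^1_t\subset\dbY^2_t$ for all $t$, a.s.
\end{thm}
\begin{proof}
By Remark \ref{rem-stop} and the class (D) property, we may assume that $\dbY^1$, $\dbY^2$ and $\Lambda_T$ are bounded. Superscripts $1,2$ on $u,\pi,p,N,b,S,\dbZ,h,Q$ refer to the two processes. Fix $\e\in(0,\frac12]$. Constants $C$ may depend on the bounds, but not on $\e$. We proceed in three steps.

\smallskip
{\bf Step 1.} We construct a bounded density on a set of maximum points. Put
\[
\Theta_t(y):=u^2_t(y)-2u^1_t(y)+\tfrac\e2|y|^2,\qquad M_t(q):=\max_y\big[\Theta_t(y)-q\cdot y\big],\quad|q|\le\e .
\]
Let $\Gamma_t$ be the set of points which attain this maximum for some $|q|\le\e$. Since $\Theta_t(y)\le C-\frac18|y|^2$ and $\Theta_t(0)\ge-C$, the set $\Gamma_t$ lies in a ball $\cO$ independent of $(t,\omega,\e)$.

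We have $|p^2|\le e+|p^1|$, and hence $u^2-2u^1\le e^2$. Equality holds at $y_0+p^2(y_0)$ if $y_0\in\dbY^1$ attains $e$. Consequently
\begin{equation}\label{Me}
|M_t(q)-e_t^2|\le C\e .
\end{equation}
At a maximum point, $q=\nabla\Theta=p^2-2p^1+\e y$. Thus
\begin{equation}\label{pp}
|p^2-2p^1|\le C\e,\qquad|p^1|\le e+C\e,\qquad|p^2|\le2e+C\e\qquad\mbox{on }\Gamma_t .
\end{equation}
For $y\in\Gamma_t$ we also have $\Theta_t(y+w)\le\Theta_t(y)+\nabla\Theta_t(y)\cdot w$ for all $w$. As $u^2_t$ is convex, this gives
\begin{equation}\label{GammaC}
\Gamma_t\subset\cC_{\e/4}(\dbY^1_t).
\end{equation}
The function $M_t$ is convex, so the maximum point $y_t(q)$ is unique for a.e. $q$. Let $q$ be uniformly distributed on $\cO_\e(0)$. By the area formula for the Lipschitz map $\nabla\Theta_t$, the law of $y_t(q)$ has the density
\[
\mu_t:=|\cO_\e(0)|^{-1}\,\one_{\Gamma_t}\,\big|\det\big(2N^1_t-N^2_t-(1-\e)\Id\big)\big|\le C_\e\one_{\Gamma_t}.
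\]

{\bf Step 2.} Define $G^\gamma:=(b^2+Q^{2,\gamma})-2(b^1+Q^{1,\gamma})+\frac\e2|\gamma|^2$. We claim that
\begin{equation}\label{supG}
\sup_\gamma G^\gamma_t(y)\ge-C_Le_t^2-C\e\lambda_t\qquad\mbox{a.e. on }\{y\in\Gamma_t\}.
\end{equation}
By \eqref{GammaC} and the subsolution property, there are $a,\gamma'$ with $b^1\le h^1(a,\gamma')+\e$. Take $\gamma:=\dbZ^1+N^1\gamma'$ and $\bar f:=f(t,\pi^1,\gamma,a)$. Then \eqref{identity} gives
\[
b^1+Q^{1,\gamma}\le p^1\cdot\bar f+\e .
\]
Next let $z:=\dbZ^2+N^2\gamma$. Using $b^2\ge h^2(a,\gamma)$, \eqref{identity} and the Lipschitz property,
\[
b^2+Q^{2,\gamma}\ge p^2\cdot f(t,\pi^2,z,a)+\tfrac12|z-\gamma|^2\ge p^2\cdot\bar f-L|p^2||p^2-p^1|-\tfrac12L^2|p^2|^2 .
\]
By \eqref{pp} we obtain $G^\gamma\ge-C\e|\bar f|+\frac\e2|\gamma|^2-C_Le^2-C\e$. Since $|\bar f|\le C(\lambda+|\gamma|)$, the claim follows.

\smallskip
{\bf Step 3.} We now integrate \eqref{supG}. Let $(\gamma_j)$ be dense in $\dbR^{m\times d}$ and fix $n$. Split $\mu_t=\sum_{j\le n}\mu^j_t$ according to the first index $j$ which attains $\max_{j\le n}G^{\gamma_j}_t(y)$. Let $\tau_t$ be the first time after $t$ at which $|B-B_t|=1$, and set $X^j_{t,s}:=\gamma_j(B_{s\wedge\tau_t}-B_t)$.

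The function $\varphi(t):=\dbE[\avg{M_t}{\cO_\e(0)}]$ is continuous. In the maximum defining $M_{t+\delta}(q)$, use the point $y_t(q)+X^j_{t,t+\delta}$, where $j$ is the index attached to $y_t(q)$. Since $\dbE_t[X^j_{t,t+\delta}]=0$,
\[
\varphi(t+\delta)-\varphi(t)\ge\sum_{j\le n}\dbE\int\mu^j_t(y)\big[\Theta_{t+\delta}(y+X^j_{t,t+\delta})-\Theta_t(y)\big]dy .
\]
Let $S^+$ be the positive variation of $S^1$. By \eqref{Ito2} and $dS^2\ge0$, the $j$-th term is at least
\begin{equation}\label{twoterms}
\dbE\int\!\!\int_t^{t+\delta}\mu^j_t(y)\,G_s^{\gamma_j\one_{\{s\le\tau_t\}}}(y+X^j_{t,s})\,ds\,dy
-2\,\dbE\int\!\!\int_t^{t+\delta}\mu^j_t(y-X^j_{t,s})\,dS^+_s(y)\,dy .
\end{equation}
Divide by $\delta$, integrate over $t\in[t_0,T-\delta]$, and let $\delta\to0$.

For a.e. $\omega$ we have $\sup_{0\le s-t\le\delta}|X^j_{t,s}|\to0$, and $\tau_t>t+\delta$ for all $t$ once $\delta$ is small. For each $r$, the map $(t,y)\mapsto(t+r,y+X^j_{t,t+r})$ preserves Lebesgue measure. Approximating $G^{\gamma_j}(\omega)$ in $L^1_{loc}$ by continuous functions, we get
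\[
\sup_{0\le r\le\delta}\int_0^{T-\delta}\!\!\int_\cO\big|G^{\gamma_j}_{t+r}(y+X^j_{t,t+r})-G^{\gamma_j}_t(y)\big|\,dy\,dt\to0 .
\]
The $L^1$-norms of $G^{\gamma_j}(\omega)$ and $G^0(\omega)$ on a larger ball provide an integrable bound in $\omega$. So the first term of \eqref{twoterms} contributes $\dbE\int_{t_0}^T\!\int\mu^j_tG^{\gamma_j}_t\,dy\,dt$ in the limit.

By Fubini's theorem, the absolute contribution of the second term is at most
\[
C_\e\,\dbE\int\!\!\int_0^T\Big(\frac1\delta\int_{(s-\delta)^+}^s\one_{\{y-X^j_{t,s}\in\Gamma_t\}}dt\Big)dS^+_s(y)\,dy .
\]
The inner average is bounded by $1$ and vanishes for $y$ outside a fixed ball. It tends to $0$ whenever $y\notin\cC_{\e/4}(\dbY^1_s)$, by \eqref{GammaC}, the closedness noted after \eqref{curved}, and the continuity of $\dbY^1$. Since $S^+$ does not charge $\{y\in\cC(\dbY^1_s)\}$, this contribution tends to $0$. We have proved that
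\[
\varphi(T)-\varphi(t_0)\ge\dbE\int_{t_0}^T\!\!\int\mu_t(y)\max_{j\le n}G^{\gamma_j}_t(y)\,dy\,dt .
\]
Let $n\to\infty$ by monotone convergence, and use \eqref{supG} and $\int\mu_t\,dy=1$. Then let $\e\to0$ and use \eqref{Me}. This yields $\dbE[e_{t_0}^2]\le\dbE[e_T^2]+C_L\int_{t_0}^T\dbE[e_t^2]dt$, and Gronwall's inequality concludes the proof.
\end{proof}

\section{The Doob--Meyer decomposition}\label{sect-DM}

For a stopping time $\tau$, a random variable $\phi\in L^2(\cF_\tau;\dbR^m)$ and a control $\alpha$, let $Y^{\tau,\phi,\alpha}$ be the first component of the solution of
\begin{equation}\label{vBSDE}
Y_t=\phi+\int_t^\tau f(s,Y_s,Z_s,\alpha_s)ds-\int_t^\tau Z_sdB_s,\qquad 0\le t\le\tau .
\end{equation}
We abbreviate the generator along a solution to $f_s$.

\begin{defn}
A continuous adapted $\cK$-valued process $\dbY$, with $|\dbY|^2$ of class (D), is an \emph{$f$-supermartingale} if $Y^{\tau,\phi,\alpha}_\sigma\in\dbY_\sigma$ a.s., for all stopping times $\sigma\le\tau$, all controls $\alpha$, and all $\cF_\tau$-measurable $\phi\in\dbY_\tau$.
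\end{defn}

For $f=0$ this is the inclusion $\dbE_\sigma[\dbY_\tau]\subset\dbY_\sigma$ for set-valued conditional expectations. No decomposition is assumed in the definition.

\begin{thm}\label{thm-DM}
Let Assumption \ref{assum} hold with $f$ independent of $\dbD$. Then $\dbY$ is an $f$-supermartingale if and only if it is a supersolution.
\end{thm}
\begin{proof}
Let $\dbY$ be a supersolution and let $(Y,Z)$ solve \eqref{vBSDE} with $\phi\in\dbY_\tau$. Before $\tau$, the singleton $\{Y_{\cdot\wedge\tau}\}$ has $N=0$, $\dbZ=Z$, $S=0$ and $b=h(\alpha,0)$. It is thus a subsolution for $f\one_{[0,\tau]}$. Theorem \ref{thm-comp} and Remark \ref{rem-stop} show that $Y$ stays in $\dbY$.

Conversely, let $\dbY$ be an $f$-supermartingale. By convexity of its values, $\dbY_{\cdot\wedge\tau}$ is an $f\one_{[0,\tau]}$-supermartingale for every stopping time $\tau$. We may therefore assume that $|\dbY|$ and $\Lambda_T$ are bounded. Fix a ball $\cO$, on which the constants may depend.

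\smallskip
{\bf Step 1.} We show that $\dbY$ is a bounded set-valued semimartingale. Let $y\in\cO$, $s\le t$ and $a\in\cA$. Let $(Y,Z)$ solve \eqref{vBSDE} with $(\tau,\phi,\alpha)=(t,\pi_t(y),a)$. Then $Y$ stays in $\dbY$, and It\^o's formula and \eqref{proj} give
\begin{equation}\label{submart}
\dbE_s[u_t(y)]-u_s(y)\ge\tfrac12|Y_s-\pi_s(y)|^2+\dbE_s\int_s^t\Big[(y-Y_r)\cdot f_r+\tfrac12|Z_r|^2\Big]dr .
\end{equation}
The integrand is at least $\frac14|Z|^2-C\lambda$. Also $\dbE_s|Y_t-Y_s|^2\le C\dbE_s\int_s^t(\lambda+|Z|^2)dr$. Hence, for suitable constants $C$ and $C_0$,
\begin{equation}\label{QV}
\dbE_s\Big[|\pi_t(y)-\pi_s(y)|^2+\int_s^t|Z_r|^2dr\Big]\le C\,\dbE_s\big[u_t(y)-u_s(y)+C_0(\Lambda_t-\Lambda_s)\big].
\end{equation}
In particular $u(y)+C_0\Lambda$ is a bounded continuous submartingale. So \eqref{decomp} holds for each $y$, the process $A(y)+C_0\Lambda$ is nondecreasing, and $|A|_T(y)$ and $I_T(y)$ are bounded in $L^2$ uniformly on $\cO$.

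Along the dyadic partitions, consider
\[
I^\delta(y):=\sum_i\big(u_{t_{i+1}}(y)-\dbE_{t_i}[u_{t_{i+1}}(y)]\big),\qquad
\nabla I^\delta(y)=-\sum_i\big(\pi_{t_{i+1}}(y)-\dbE_{t_i}[\pi_{t_{i+1}}(y)]\big).
\]
By orthogonality and \eqref{QV}, $\dbE|\nabla I^\delta(y)|^2\le C$. Moreover,
\[
\dbE|I^\delta(y)-I_T(y)|^2\le\dbE\sum_i|A_{t_{i+1}}(y)-A_{t_i}(y)|^2\to0 .
\]
It follows that $\dbE\int_0^T|\psi_t(y)-\psi_t(y')|^2dt\le C|y-y'|^2$ for $y,y'\in\cO$. Thus $\psi$ has a version in $L^2(dt\times d\dbP;H^1(\cO))$, as required. Note also that $dS\ge0$.

\smallskip
{\bf Step 2.} We show that $b\ge h(a,0)$ for each $a\in\cA$. On each dyadic interval, let $(Y^\delta,Z^\delta)$ be the solution with terminal value $\pi_{t_{i+1}}(y)$ and control $a$, and let $f^\delta$ be its generator. By \eqref{QV}, the fields $Z^\delta$, $f^\delta$ and $\delta^{-1/2}\Delta\pi$ are bounded in $L^2$. As $\pi$ is continuous, $Y^\delta\to\pi$ in $L^2$. Set
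\[
D:=\Delta\pi-\int_\Delta\dbZ\,dB+\int_\Delta f^\delta\,dr,\qquad\mbox{so that}\qquad\int_\Delta(Z^\delta-\dbZ)dB=D-\dbE_{t_i}[D].
\]
The sequence $\delta^{-1/2}D$ is bounded in $L^2$, and it tends to $0$ in measure by \eqref{volpi}. It therefore tends to $0$ in $L^{3/2}$, and \eqref{BDG} yields $Z^\delta\to\dbZ$ in $L^{3/2}$.

Let $s<t$ be dyadic times and $E\in\cF_s\otimes\cB(\cO)$. Sum \eqref{submart} over the intervals between $s$ and $t$. The integrand there is at least $-C\lambda$, so Fatou's lemma gives
\[
\dbE\int\one_E\,(A_t-A_s)\,dy\ge\dbE\int\one_E\int_s^t\Big[p\cdot f(r,\pi,\dbZ,a)+\tfrac12|\dbZ|^2\Big]dr\,dy .
\]
Thus, for a.e. $y$, the process $A(y)-\int_0^\cdot h(a,0)dr$ is a continuous submartingale of finite variation. It is therefore nondecreasing.

\smallskip
{\bf Step 3.} Fix $\gamma\in\dbR^{m\times d}$ and $k\ge1$. Let $\tau$ be the first time $|B|=k$, and put $X_t:=\gamma B_{t\wedge\tau}$. Then $\tilde\dbY:=\dbY-X$ is a supermartingale for the generator
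\[
\tilde f(t,y,z,a):=f(t,y+X_t,z+\gamma\one_{\{t\le\tau\}},a),
\]
and Steps 1 and 2 apply to it. We have $\tilde u_t(y)=u_t(y+X_t)$. Integrate the decomposition of $\tilde u$ against test functions and compare with \eqref{Ito1}. Since $(t,y)\mapsto(t,y+X_t)$ preserves Lebesgue measure, we find that a.e. on $\{t\le\tau\}$
\[
\tilde b_t(y)=(b_t+Q^\gamma_t)(y+X_t),\qquad\tilde\dbZ_t(y)=(\dbZ_t+N_t\gamma)(y+X_t)-\gamma .
\]
With $z:=\dbZ+N\gamma$, Step 2 for $\tilde\dbY$ therefore reads
\[
b+Q^\gamma\ge p\cdot f(t,\pi,z,a)+\tfrac12|z-\gamma|^2 .
\]
By \eqref{identity} this is $b\ge h(a,\gamma)$. Let $k\to\infty$, and let $(a,\gamma)$ run over a countable dense set. We obtain $b\ge H$ a.e.
\end{proof}

\section{The existence of the solution}\label{sect-exist}

\subsection{The multivariate control problem}
Let $\cS$ be the set of processes $Y^{T,\xi,\alpha}$, where $\xi$ is an $\cF_T$-measurable selector of $\dbG$ and $\alpha$ is a control. Choose a sequence $(Y^k)$ dense in $\cS$ for the norm $(\dbE\sup_t|Y_t|^2)^{1/2}$. The \emph{set value} is
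\[
\dbV_t:=\mbox{the closed convex hull of }\{Y^k_t:k\ge1\}.
\]
Every $Y\in\cS$ stays in $\dbV$, so $\dbV$ does not depend on the chosen sequence. The next proposition is proved in the Appendix. Its Markovian counterparts are in \cite[Section 4]{IZ}.

\begin{prop}\label{prop-DPP}
Let Assumption \ref{assum} hold with $f$ independent of $\dbD$, and set $\Xi_t:=\dbE_t[|\dbG|^2+\Lambda_T]$.

(i) $\dbV$ is a continuous $f$-supermartingale, $\dbV_T=\dbG$, and $|\dbV_t|^2\le C\Xi_t$.

(ii) For every stopping time $\sigma$, every $\cF_\sigma$-measurable $\phi\in\dbV_\sigma$ and every $\e>0$, there is $Y\in\cS$ with $|Y_\sigma-\phi|\le\e$ a.s.

(iii) If $\dbV'$ is the set value for other such data $(f',\dbG)$ with the same constant $L$, then
\[
d_H(\dbV_t,\dbV'_t)^2\le C\,\dbE_t\int_t^T\sup_{y,z,a}|f-f'|^2(s,y,z,a)\,ds .
\]
The constants depend only on $L$, $T$ and the dimensions.
\end{prop}

By Theorem \ref{thm-DM}, $\dbV$ is a supersolution. It remains to show that it is a subsolution.

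\subsection{Two estimates}\label{sect-est}
Let $\tau$ be the first time $\Xi$ reaches a level $n>\Xi_0$, capped at $T$. By Proposition \ref{prop-DPP}, $\dbV_{\cdot\wedge\tau}$ is the set value for the data $(f\one_{[0,\tau]},\dbV_\tau)$, and $\Lambda_\tau\le\Xi_\tau\le n$. In view of Remark \ref{rem-stop}, we may thus assume that $|\dbG|$ and $\Lambda_T$ are bounded. Then $\dbV$ is a bounded set-valued semimartingale, by Step 1 of the proof of Theorem \ref{thm-DM}. Below, $u,A,I,\dots$ refer to $\dbV$.

Fix any $R\ge1$ with $|\dbV|\le R$, and put $\cO:=\cO_R(0)$ and $\cO':=\cO_{9R}(0)$. Choose $C_0$ such that $\bar A:=A+C_0\Lambda$ is nondecreasing for $y\in\cO'$, and let $\bar b:=b+C_0\lambda\ge0$. Introduce the maximal functions
\[
\cM_\rho g(y):=\sup_{0<r\le\rho}\avg{|g|\one_{\cO'}}{\cO_r(y)},\qquad\cM:=\cM_\infty .
\]
By the Hardy--Littlewood theorem, $\cM$ is bounded on $L^2$ and on $L^4$.

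The first estimate is pathwise, so it can be applied to increments $w$ which are random.

\begin{lem}\label{lem-below}
For each $\theta\in(0,1)$ there is $C_\theta$ such that the following holds a.s. For all $s\le t$, $y\in\cO$, $|w|\le2R$, $\ell\in\dbR^m$ and $\delta\in(0,1]$, with $r:=|w|+\sqrt\delta$,
\begin{align*}
u_t(y+w)\ge{}&u_s(y+w)+\avg{A_t-A_s}{\cO_{\theta r}(y+w)}+\avg{I_t-I_s}{\cO_{\sqrt\delta}(y)}-\ell\cdot w\\
&-2\theta^2(|w|^2+\delta)-C_\theta\big|\cM_{2r}(\nabla I_t-\nabla I_s+\ell)(y)\big|^2 .
\end{align*}
\end{lem}
\begin{proof}
Write $\cO^*:=\cO_{\theta r}(y+w)\subset\cO_{2r}(y)\subset\cO'$. Since $0\le\nabla^2u\le\Id$,
\[
u_t(y+w)\ge\avg{u_t}{\cO^*}-\tfrac12\theta^2r^2\ge u_s(y+w)+\avg{A_t-A_s}{\cO^*}+\avg{I_t-I_s}{\cO^*}-\tfrac12\theta^2r^2 .
\]
Let $\varphi(y'):=(I_t-I_s)(y')+\ell\cdot(y'-y)$. Apply Poincar\'e's inequality on the balls $\cO_{2^{1-j}r}(y)$ of radius at least $\sqrt\delta$, and sum over $j\ge0$. This gives
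\[
\big|\avg{\varphi}{\cO^*}-\avg{\varphi}{\cO_{\sqrt\delta}(y)}\big|\le C\theta^{-m}r\,\cM_{2r}(\nabla\varphi)(y)\le\tfrac12\theta^2r^2+C_\theta|\cM_{2r}(\nabla\varphi)(y)|^2 .
\]
The linear part of $\varphi$ has averages $\ell\cdot w$ and $0$ on the two balls. As $r^2\le2(|w|^2+\delta)$, the lemma follows.
\end{proof}

The second estimate says that a trajectory which starts at a curved point cannot move quickly. Set
\[
W_{t,\delta}(y):=\Big|\cM\Big(\sup_{t\le s\le t+\delta}\Big|\int_t^s\dbZ_r\,dB_r\Big|\Big)(y)\Big|^2 .
\]

\begin{lem}\label{lem-apriori}
Fix $c\in(0,\frac12)$. There is a constant $C$ such that the following holds for all small $\delta$, all $t\le T-\delta$ and a.e. $y\in\cO$. Let $\sigma$ be a stopping time with values in $[t,t+\delta]$. Let $Y\in\cS$, with martingale integrand $Z$, satisfy $|Y_\sigma-\pi_\sigma(y)|\le\delta^2$. Then, on $\{y\in\cC_c(\dbV_\sigma)\}$,
\[
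\dbE_\sigma\Big[\int_\sigma^{t+\delta}|Z_s|^2ds+\bar A_{t+\delta}(y)-\bar A_\sigma(y)\Big]\le C\,\dbE_\sigma\big[\Lambda_{t+\delta}-\Lambda_t+W_{t,\delta}(y)\big].
\]
\end{lem}
\begin{proof}
Denote the conditional expectation on the right by $\beta$. Note that $\beta\ge\delta$. Let $w:=Y_{t+\delta}-Y_\sigma$. Since $Y_{t+\delta}\in\dbV_{t+\delta}$,
\[
u_{t+\delta}(y+w)\le\tfrac12|y-Y_\sigma|^2\le u_\sigma(y)+C\delta^2 .
\]
Bound the left side from below by Lemma \ref{lem-below}, between the times $\sigma$ and $t+\delta$, with $\ell=0$ and $\theta^2=c/4$. Then use \eqref{curved} and $dA\ge-C_0d\Lambda$. The term in $I$ has zero conditional mean, and $\dbE_\sigma[w]=-\dbE_\sigma\int_\sigma^{t+\delta}f_sds$. We obtain
\[
\frac c2\,\dbE_\sigma|w|^2\le C\beta+C\,\dbE_\sigma\int_\sigma^{t+\delta}|f_s|ds\le C\beta+C\sqrt\delta\Big(\dbE_\sigma\int_\sigma^{t+\delta}|Z_s|^2ds\Big)^{1/2}.
\]
On the other hand, the equation of $Y$ gives
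\[
\dbE_\sigma\int_\sigma^{t+\delta}|Z_s|^2ds\le2\,\dbE_\sigma|w|^2+C\delta\,\dbE_\sigma\int_\sigma^{t+\delta}(\lambda_s+|Z_s|^2)ds .
\]
For small $\delta$, these two inequalities give the bound on $Z$. Finally, $u_{t+\delta}(y)\le\frac12|y-Y_{t+\delta}|^2$. So It\^o's formula yields
\[
\dbE_\sigma[A_{t+\delta}(y)-A_\sigma(y)]\le C\delta^2+C\,\dbE_\sigma\int_\sigma^{t+\delta}(\lambda_s+|Z_s|^2)ds\le C\beta.\qedhere
\]
\end{proof}

\subsection{The subsolution property}

\begin{prop}\label{prop-sub}
Let Assumption \ref{assum} hold with $f$ independent of $\dbD$. Then $\dbV$ is a subsolution.
\end{prop}
\begin{proof}
We keep the setting of Section \ref{sect-est}. Fix $c\in(0,\frac12)$. It suffices to verify the two conditions of Definition \ref{defn-sol} (ii) on $\{y\in\cO\cap\cC_c(\dbV_t)\}$. We proceed in four steps.

\smallskip
{\bf Step 1.} We show that $S$ does not charge this set. Put $g^\delta_t:=\delta^{-1}W_{t_i,\delta}$ for $t\in(t_i,t_{i+1}]$. The map $\dbZ\mapsto\sqrt{g^\delta}$ is sublinear. By the Hardy--Littlewood and Burkholder--Davis--Gundy inequalities, it is bounded on $L^2$ and on $L^4$, uniformly in $\delta$. Approximating $\dbZ$ in $L^2$ by bounded fields, we see that $(g^\delta)$ is uniformly integrable. Let $g$ be the predictable projection of a weak $L^1$ limit point.

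On each dyadic interval, apply Lemma \ref{lem-apriori} with
\[
\sigma:=\inf\{s\ge t_i:y\in\cC_c(\dbV_s)\}\wedge t_{i+1}.
\]
A suitable $Y$ exists by Proposition \ref{prop-DPP} (ii), and $y\in\cC_c(\dbV_\sigma)$ on $\{\sigma<t_{i+1}\}$ by closedness. Sum over $i$ and pass to the limit. For dyadic $s<t$ and $E\in\cF_s\otimes\cB(\cO)$, we get
\[
\dbE\int\one_E\int_s^t\one_{\{y\in\cC_c(\dbV_r)\}}d\bar A_r(y)\,dy\le C\,\dbE\int\one_E\int_s^t\big(\lambda_r+g_r(y)\big)dr\,dy .
\]
Since a continuous submartingale of finite variation is nondecreasing, $\one_{\{y\in\cC_c(\dbV_r)\}}d\bar A_r\le C(\lambda_r+g_r)dr$. Hence $\one_{\{y\in\cC_c(\dbV_r)\}}dS_r=0$.

\smallskip
{\bf Step 2.} We select the points at which we shall prove $b\le H$. Define the locally Lipschitz function $F_s(y',p',z):=\sup_ap'\cdot f(s,y',z,a)$. For a.e. $(t,y)\in[0,T)\times\cO$ we have $\dbE[\lambda_t]<\infty$, and there is a sequence $\delta\to0$ along which $\delta^{-1}\dbE[W_{t,\delta}(y)]$ is bounded and, for every integer $\kappa\ge1$,
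\begin{align}
&\dbE\Big|\cM\Big(\sup_{t\le s\le t+\delta}\Big|\int_t^s(\dbZ_r-\dbZ_t)dB_r\Big|\Big)(y)\Big|^2=o(\delta),\label{Leb1}\\
&\dbE\int_t^{t+\delta}\Big(\avg{|\bar b_s-\bar b_t(y)|}{\cO_{\kappa\sqrt\delta}(y)}+|\lambda_s-\lambda_t|\Big)ds=o(\delta),\label{Leb2}\\
&\dbE\int_t^{t+\delta}\sup_{|y'|,|p'|,|z|\le\kappa}|F_s-F_t|(y',p',z)\,ds=o(\delta).\label{Leb3}
\end{align}
Indeed, after integration in $(t,y)$ the three left sides are $o(\delta)$. This follows from the continuity of translations in $L^1$ and $L^2$, together with the maximal inequalities for \eqref{Leb1}. So the three relations hold a.e. along a common subsequence. Since $\int\!\!\int\dbE[W_{t,\delta}]\,dy\,dt\le C\delta$, Fatou's lemma provides the further subsequence, depending on $(t,y)$.

Fix such a point $(t,y)$. Fix $\e\in(0,c/4)$ and set $\theta^2:=\e/2$. From now on $u,\pi,p,N,b,\dbZ$ without arguments denote the values at $(t,y)$. For $k\ge1$, let $E_k\in\cF_t$ be the event on which $y\in\cC_c(\dbV_t)$, $\pi_t$ is differentiable at $y$, $|\dbZ|+|b|+\lambda_t\le k$, and
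\begin{equation}\label{Ek}
\begin{gathered}
u_t(y+w)\ge u+p\cdot w+\tfrac12w\cdot(\Id-N)w-\e|w|^2\quad\mbox{for }|w|\le\tfrac1k,\\
C_\theta\big|\cM_{4/k}\big(\dbZ_t(\cdot)-\dbZ\big)(y)\big|^2\le\e .
\end{gathered}
\end{equation}
By the theorems of Rademacher and Lebesgue, for a.e. $(t,y)$ the events $E_k$ exhaust $\{y\in\cC_c(\dbV_t)\}$ up to a null set. On $E_k$, \eqref{curved} gives $N\le(1-2c)\Id$. Hence
\[
4\e\Id\le N_\e:=N+4\e\Id\le(1-c)\Id .
\]
Fix $k$ and an event $E\subset E_k$ in $\cF_t$. Below, $C'$ may depend on everything except $\delta$ and $\kappa$.

\smallskip
{\bf Step 3.} Choose $Y\in\cS$ with $|Y_t-\pi|\le\delta^2$. Define
\[
\gamma_s:=\one_EN_\e^{-1}(Z_s-\dbZ),\qquad X_s:=\int_t^s\gamma_rdB_r,\qquad\tau:=\inf\{s\ge t:|X_s|=\tfrac1k\}\wedge(t+\delta).
\]
By Lemma \ref{lem-apriori} and Step 2,
\begin{equation}\label{small}
\dbE\Big[\one_E\Big(\int_t^{t+\delta}\big(|Z_s|^2+|f_s|^2\big)ds+\sup_{t\le s\le t+\delta}\big(|X_s|^2+|Y_s-\pi|^2\big)\Big)\Big]\le C'\delta .
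\end{equation}
In particular $\dbP(\tau<t+\delta)\to0$. We estimate $\dbE[\one_E(u_\tau(y+X_\tau)-u)]$ from both sides.

For the lower bound, apply Lemma \ref{lem-below} between $t$ and $\tau$, with $w=X_\tau$ and $\ell=\dbZ(B_\tau-B_t)$. For small $\delta$ we have $2r\le4/k$. Moreover,
\[
\nabla I_\tau-\nabla I_t+\ell=-\int_t^\tau\big(\dbZ_s(\cdot)-\dbZ_t(\cdot)\big)dB_s-\big(\dbZ_t(\cdot)-\dbZ\big)(B_\tau-B_t).
\]
So by \eqref{Leb1} and \eqref{Ek}, the maximal function term has expectation at most $2d\e\delta\,\dbP(E)+o(\delta)$ on $E$.

Next consider the term in $A$, for $\delta$ so small that $\kappa\sqrt\delta<1/k$. The average of $\bar A_\tau-\bar A_t$ over $\cO_{\theta r}(y+w)$ is nonnegative. On $\{|X_\tau|\le\kappa\sqrt\delta\}$ we have $\tau=t+\delta$, and this average is at least
\[
\delta\,\bar b_t(y)-C_{\kappa,\theta}\int_t^{t+\delta}\avg{|\bar b_s-\bar b_t(y)|}{\cO_{2(\kappa+1)\sqrt\delta}(y)}ds .
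\]
The complementary event has probability at most $C'/\kappa^2$, by \eqref{small}, and $\bar b_t(y)$ is bounded on $E$. Subtract $C_0(\Lambda_{t+\delta}-\Lambda_t)$ and use \eqref{Leb2}. Letting first $\delta\to0$ and then $\kappa\to\infty$, we get
\[
\dbE\big[\one_E\avg{A_\tau-A_t}{\cO_{\theta r}(y+w)}\big]\ge\delta\,\dbE[\one_Eb]-o(\delta).
\]
Together with \eqref{Ek} and the It\^o isometry, these bounds give
\begin{equation}\label{lower}
\begin{split}
\dbE\big[\one_E(u_\tau(y+X_\tau)-u)\big]\ge{}&\dbE\Big[\one_E\int_t^\tau\Big(\tfrac12\gamma_s\cdot(\Id-N_\e)\gamma_s-\gamma_s\cdot\dbZ\Big)ds\Big]\\
&+\delta\,\dbE\big[\one_E\big(b-(1+2d)\e\big)\big]-o(\delta).
\end{split}
\end{equation}

For the upper bound, note that $u_\tau(y+X_\tau)\le\frac12|y+X_\tau-Y_\tau|^2$. The process $\frac12|y+X-Y|^2$ has drift $(y+X_s-Y_s)\cdot f_s+\frac12|\gamma_s-Z_s|^2$. In the first term, replace $y+X_s-Y_s$ by $p$, and replace $Y_s$ by $\pi$ inside $f$. By \eqref{small} this costs at most $C'\delta^{3/2}$. Hence
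\begin{equation}\label{upper}
\dbE\big[\one_E(u_\tau(y+X_\tau)-u)\big]\le\dbE\Big[\one_E\int_t^\tau\Big(F_s(\pi,p,Z_s)+\tfrac12|\gamma_s-Z_s|^2\Big)ds\Big]+o(\delta).
\end{equation}

{\bf Step 4.} On $E$ we have $Z_s=\dbZ+N_\e\gamma_s$. The integrand in \eqref{upper} minus the one in \eqref{lower} is therefore
\[
F_s(\pi,p,Z_s)+\tfrac12|Z_s|^2-\tfrac12\gamma_s\cdot N_\e\gamma_s .
\]
This is at most
\[
H^\e_s:=\sup_{\zeta\in\dbR^{m\times d}}\Big[F_s(\pi,p,\dbZ+N_\e^{1/2}\zeta)+\tfrac12|\dbZ+N_\e^{1/2}\zeta|^2-\tfrac12|\zeta|^2\Big].
\]
The bracket exceeds its value at $\zeta=0$ by at most $(L|p|+|\dbZ|)|\zeta|-\frac c2|\zeta|^2$. So the supremum may be restricted to $|\zeta|\le\frac2c(L|p|+|\dbZ|)$, for all $s$ and $\e$. In particular $H^\e_t$ is bounded on $E$, and \eqref{Leb3} gives
\[
\dbE\Big[\one_E\int_t^\tau H^\e_sds\Big]=\delta\,\dbE[\one_EH^\e_t]+o(\delta).
\]
Combine this with \eqref{lower} and \eqref{upper}, divide by $\delta$, and let $\delta\to0$. Since $E$ and $k$ are arbitrary,
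\[
b\le H^\e_t+(1+2d)\e\qquad\mbox{a.e. on }\{y\in\cO\cap\cC_c(\dbV_t)\}.
\]
Finally let $\e\to0$ along a sequence. By the restriction on $\zeta$, $H^\e_t$ converges to the same supremum with $N$ in place of $N_\e$. In that supremum it suffices to take $\zeta$ of the form $N^{1/2}\gamma$, so it equals $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
If $f$ does not depend on $\dbD$, then $\dbV$ is a solution by Theorem \ref{thm-DM} and Propositions \ref{prop-DPP} and \ref{prop-sub}. It is the only one by Theorem \ref{thm-comp}, since $\dbY$ determines $\dbZ$ and $K$.

In the general case, consider the progressively measurable $\cK$-valued processes $\dbX$ with $\dbE\int_0^T|\dbX_t|^2dt<\infty$. They form a complete metric space for the distance
\[
\Big(\dbE\int_0^T\exp(\beta t)\,d_H(\dbX_t,\dbX'_t)^2dt\Big)^{1/2}.
\]
Let $\Phi(\dbX)$ be the set value for the generator $f(t,\dbX_t,\cdot)$. By the first part, the solutions of \eqref{BSDE} correspond exactly to the fixed points of $\Phi$. By Proposition \ref{prop-DPP} (i) and (iii), $\Phi$ maps the space into itself, with Lipschitz constant at most $C/\sqrt\beta$. For large $\beta$ it is a contraction. The description of the selectors follows from Proposition \ref{prop-DPP} (ii), because every $Y\in\cS$ stays in the set value.
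\end{proof}

\section{Further discussions}\label{sect-further}

\subsection{Comparison with \.{I}\c{s}eri--Zhang \cite{IZ}}
Let $f=f(t,B_t,y,z,a)$ and $\dbG=\{g(B_T)\}$ satisfy the standing assumptions of \cite{IZ}. The representation in Theorem \ref{thm-main} identifies $\dbY_t$ with $\dbV(t,B_t)$, where $\dbV(t,x)$ is their set value function. So this process solves \eqref{BSDE} whether or not it is smooth.

The following computation, which was not used above, shows how the two equations correspond in the smooth case. Let $\br(t,x,y)$ be the signed distance and $\bn=\nabla_y\br$. Just outside the set,
\[
\dbZ=-\bn(\nabla_x\br)^\top-\br\nabla_{xy}\br,\qquad N=\Id-\bn\bn^\top-\br\nabla_{yy}\br .
\]
The normal component of $\dbZ$ is thus the intrinsic derivative $\partial_x\dbV$ of \cite{IZ}. For a matrix $\zeta$ with $\bn^\top\zeta=0$, let $y$ approach the boundary along a normal. Then $(b-h(a,\zeta))/\br$ tends to
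\[
\nabla_t\br+\tfrac12\mathrm{tr}\big(\nabla_{xx}\br+2\zeta^\top\nabla_{xy}\br+\zeta^\top\nabla_{yy}\br\,\zeta\big)-\bn\cdot f\big(t,x,y,-\bn(\nabla_x\br)^\top+\zeta,a\big).
\]
The set-valued HJB equation states that the infimum of this expression over $(a,\zeta)$ is zero.

\subsection{Comparison with Ararat--Ma--Wu \cite{AMW}}
Let $\dbF(t,\omega,\dbD,y,z)\in\cK$ be progressively measurable and uniformly Lipschitz for the Hausdorff distance, with $\dbE\int_0^T|\dbF(t,\{0\},0,0)|^2dt<\infty$. For $a\in\cA:=\dbR^m$, let $f$ be the Steiner point of the set $\{v\in\dbF:|v-a|\le2\,\mathrm{dist}(a,\dbF)\}$. This point is a Lipschitz function of $(\dbF,a)$ by \cite[Section 9.4]{AuF}, and it runs over $\dbF$ as $a$ varies. Theorem \ref{thm-main} therefore applies to all such set-valued generators. When $\dbF$ is free of $(y,z)$, the representation in the theorem becomes
\[
\dbY_t=\dbE_t\Big[\dbG+\int_t^T\dbF(s,\dbY_s)ds\Big],
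\]
which is the equation solved in \cite{AMW}. Its solution thus has a unique martingale term $\dbZ$. The case $\dbF=\{0\}$ covers all set-valued martingales $\dbE_t[\dbG]$ with $\dbE|\dbG|^2<\infty$.

A simple example shows what changes when $z$ is present. Let $m=2$ and $d=1$, let $\mathsf J$ be the rotation by a right angle, and take $f=-\frac12y-\mathsf Jz$. Then $Y$ solves \eqref{intro-BSDE} exactly when $\exp(-\mathsf JB)Y$ is a martingale with the appropriate terminal value. For $\dbD\in\cK$ and $\dbG=\exp(\mathsf JB_T)\dbD$, we get the rotating set $\dbY_t=\exp(\mathsf JB_t)\dbD$. If $\dbD=[-1,1]\times\{0\}$, then $\dbY_s$ and $\dbY_t$ are a.s. nonparallel segments for $s\neq t$, so neither is a Minkowski summand of the other. The support function in the first coordinate direction is $|\cos B_t|$, whose drift contains a local time.

\subsection{Nonzero sum games}
Consider the $m$-player game with drift controls and bounded, uniformly continuous data studied by Qiao--Zhang \cite{QZ}. Let $\mathbb H_0(t,x,z)$ be the set of equilibrium values of its Hamiltonian. By \cite[Proposition 2.7]{QZ}, the Nash equilibrium payoffs are exactly the initial values of the BSDEs with terminal value $g(B_T)$ and square integrable driver $\eta_t\in\mathbb H_0(t,B_t,Z_t)$.

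Suppose that $\mathbb H_0(t,B_t,z)=\{f(t,z,a):a\in\cA\}$, where $\cA$ is compact and $f$ satisfies Assumption \ref{assum}. By measurable selection and Theorem \ref{thm-main}, the closure of the set of Nash equilibrium payoffs is then $\dbY_0$, where $\dbY$ is the unique solution of \eqref{BSDE} with $\dbG=\{g(B_T)\}$. The Lipschitz parametrization is a real restriction, since equilibrium sets can be discontinuous in $z$.

\appendix
\section{A technical proof}

\begin{proof}[Proof of Proposition \ref{prop-DPP}]
For $Y\in\cS$ and stopping times $\sigma\le\tau\le\sigma+\delta$, the standard estimates give
\begin{equation}\label{std}
|Y_\sigma|^2+\dbE_\sigma\int_\sigma^T\big(|Z_s|^2+|f_s|^2\big)ds\le C\Xi_\sigma,\qquad\big|Y_\sigma-\dbE_\sigma[Y_\tau]\big|\le C\sqrt{\delta\,\Xi_\sigma}.
\end{equation}
Hence $|\dbV|^2\le C\Xi$, and $|\dbV|^2$ is of class (D). Let $\dbV^0_t$ be the closure of $\{Y^k_t:k\ge1\}$. Every $Y\in\cS$ stays in $\dbV^0$, by density. Taking $\xi=\pi_\dbG(q)$ for rational $q$ shows that $\dbV^0_T=\dbV_T=\dbG$.

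We shall use the following pasting property. Let $(E_j)$ be a countable $\cF_\sigma$-measurable partition, and let $Y^{(j)}\in\cS$. Use on $E_j$ the terminal value of $Y^{(j)}$ and, after $\sigma$, its control. This defines $Y\in\cS$ which equals $Y^{(j)}$ on $E_j$ from time $\sigma$ on. The control before $\sigma$ may be chosen freely.

\smallskip
{\bf Step 1.} We show that $\dbV^0_\sigma=\dbV_\sigma$ a.s. for each stopping time $\sigma$. Fix $j,k$ and let $\tau:=(\sigma+\delta)\wedge T$. Paste $Y^j$ and $Y^k$ at time $\tau$, according to the sign of $B^1_\tau-B^1_\sigma$. By \eqref{std} and the continuity of $Y^j$ and $Y^k$, the value at $\sigma$ of the pasted process tends to $\frac12(Y^j_\sigma+Y^k_\sigma)$ in $L^1$ on $\{\sigma<T\}$, as $\delta\to0$. So $\dbV^0_\sigma$ is convex on $\{\sigma<T\}$. On $\{\sigma=T\}$ it equals $\dbG$.

\smallskip
{\bf Step 2.} Given $\phi\in\dbV_\sigma$, paste at $\sigma$ according to the first $k$ with $|Y^k_\sigma-\phi|\le\e$. This proves (ii), with any prescribed control $\alpha$ before $\sigma$. As $\e\to0$, the resulting processes converge on $[0,\sigma]$ to $Y^{\sigma,\phi,\alpha}$, which therefore stays in $\dbV$. This is the supermartingale inclusion.

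\smallskip
{\bf Step 3.} We prove continuity. For $|q|\le1$, let $v_t:=\sup_kq\cdot Y^k_t$ be the support function of $\dbV_t$ at $q$. By pasting, there is $Y\in\cS$ with $q\cdot Y_{t_{i+1}}\ge v_{t_{i+1}}-\delta$. Apply \eqref{std} to this $Y$ and to all the $Y^k$. As these processes are continuous, we get a.s.
\[
\big|v_t-\dbE_t[v_{t_{i+1}}]\big|\le\delta+C\sqrt{\delta\,\Xi_t}\qquad\mbox{for all }t\in[t_i,t_{i+1}].
\]
Brownian martingales are continuous and $\delta$ is arbitrary, so $v$ is a.s. continuous. This holds for all rational $q$ simultaneously, and $\sup_t|\dbV_t|<\infty$ a.s. Hence $\dbV$ is continuous in $\cK$, which completes (i).

\smallskip
{\bf Step 4.} Let $Y'^k$ be the solution with generator $f'$ and with the terminal value and control of $Y^k$. By the stability estimate for BSDEs, $|Y^k_t-Y'^k_t|^2$ is bounded by the right side of (iii). Take the supremum over $k$, and then exchange the roles of $f$ and $f'$.
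\end{proof}

\end{document}
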